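# Missing-Not-at-Random Sample Selection without Completeness: Minimax Exponents for Dose Response in Dispersion Families, and Shift Effects from Three Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study causal inference when the probability of recording an outcome is an unknown, possibly discontinuous function of that outcome. I use no auxiliary instrument and no completeness condition.

For continuous treatment, I assume that treatment does not enter selection directly, that overlap holds on a window of outcomes, and that outcomes follow an unknown smooth dispersion family with monotone likelihood ratio. In a randomized trial with a $p$ dimensional dose and an $s$-smooth response, I determine the minimax exponent in sup norm for every effect size above the complete data rate. Curves that are not too flat can be estimated at the complete data rate. Uniformly over effect sizes, the exponent for treatment effects falls from $s/(2s+p)$ to $s/(4s+p)$. Under an RKHS source condition, the estimator extends to observational data with general covariates.

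For discrete treatment with additive noise, three arms with distinct shifts identify the effects, for every noise density with locally integrable logarithm and every positive selection function. Two arms do not suffice. If the noise has heavier tails than the Gaussian, treatment may also multiply the selection probability. In a randomized trial with smooth noise and local overlap, I prove $\sqrt n$ consistency and Gaussian approximation.

**Keywords**: dose response, missing-not-at-random, shadow variable, minimax rate

## 1. Introduction

Singh (2021) estimates dose response curves and treatment effects from a selected sample when outcomes are missing-at-random (MAR), and leaves open the case where they are missing-not-at-random (MNAR). That case arises whenever the outcome drives attrition, as when patients who do badly leave a trial or workers with low earnings skip a survey.

The usual nonparametric remedy solves an integral equation for the inverse selection probability. It requires a completeness condition, and its rates depend on the ill-posedness of an unknown operator. If treatment is the only variable excluded from selection, completeness fails in two basic situations: when treatment has no effect, and when a trial with a continuous outcome has finitely many arms.

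I show that, in the standard semiparametric regression families, treatment effects can be recovered without estimating the selection probability. Table 1 summarizes the results. Write $\delta$ for the range of the dose response curve, and set
$$
r_n=\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+p}},\qquad u_n(\delta)=n^{-\frac12}\,\delta^{-1-\frac{p}{2s}} .
$$
Here $r_n$ is the sup norm minimax rate with no missing data (Stone, 1982). Let $e_n$ be the kernel rate in Singh (2021), which is at best $n^{-1/6}$.

**Table 1.** Guarantees under MNAR sample selection. A dagger means "up to a factor $n^\varepsilon$, for any $\varepsilon>0$."

| Parameter | Setting | Guarantee | Rate | Section |
|---|---|---|---|---|
| Dose response | trial, $\delta$ fixed | minimax | $r_n$ | 4.4 |
| Dose response | trial, $\delta\ge r_n$ | minimax† | $r_n+\min\{1,u_n(\delta)\}$ | 4.4 |
| Effects | trial, all $\delta$ | minimax† | $n^{-s/(4s+p)}$ | 4.4 |
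| Dose response | covariates, weak effects rare | upper bound† | $e_n$ | 4.5 |
| Effects | covariates, all effect sizes | upper bound† | $e_n^{1/2}$ | 4.5 |
| Counterfactual distribution | trial, $\delta$ fixed | lower bound | $(\log n)^{-1/2}$ | A |
| Shift effects | trial with three arms | Gaussian approx. | $n^{-1/2}$ | 5 |

### 1.1 Preview

Suppose the dose $D$ is randomized and an outcome $Y=y$ is recorded with probability $\rho(y)$. The data reveal the sub-density
$$
g(y\mid d)=\rho(y)\,f(y\mid d).
$$
The factor $\rho$ distorts means and quantiles. It does not move the point at which the densities for two doses cross.

For neighboring doses, that point is often the parameter of interest. It is the mean in an exponential family, the mode under additive noise, and a fixed quantile in a transformation model. My first contribution turns this observation into an estimator with the optimal exponent. Densities that differ by $\delta$ cross at an angle of order $\delta$, which explains the cost of a weak effect. The lower bound shows that this cost is unavoidable even with Gaussian noise.

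With finitely many arms there are no neighboring doses. My second contribution is a cyclic sum of three integrals of log densities from which $\rho$ cancels. By counting sign changes, I prove that its only nontrivial zero is at the true effects.

Section 2 discusses related work and Section 3 states the assumptions. Sections 4 and 5 treat continuous and discrete treatment. Section 6 concludes. Proofs are in the appendices.

## 2. Related work

**Dose response curves.** Kennedy et al. (2017), Bonvini and Kennedy (2022), Singh, Xu and Gretton (2024), and Kim and Wang (2026) study continuous treatments with fully observed outcomes. Singh (2021) allows MAR selection. I use that paper's generalized kernel ridge regression as a first stage, with the rate of Singh, Sahani and Gretton (2019).

**Instruments and shadow variables.** Heckman (1979) and Das, Newey and Vella (2003) correct for selection with a control function, typically using a variable that shifts selection alone. My exclusion restriction is instead the shadow variable restriction of d'Haultfoeuille (2010), with treatment as the shadow variable.

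The closest nonparametric regression results are those of Breunig, Mammen and Simoni (2018). They obtain rates under the same restriction by first solving for the inverse selection probability under completeness. Li, Miao and Tchetgen Tchetgen (2023) replace completeness with a representer condition for mean functionals. I restrict the outcome family instead of the operator, so the assumptions are not nested.

**Unspecified selection functions.** Outcome dependent sampling preserves the law of the regressors given the outcome (Prentice and Pyke, 1979). Tang, Little and Raghunathan (2003), Zhao and Shao (2015), and Zhao and Ma (2022) estimate parametric outcome models without modeling selection. Chan (2013) estimates the tilt parameter of an exponential family with unknown base measure. Miao, Ding and Geng (2016) identify normal and normal mixture models under restrictions on selection.

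Zhang et al. (2016) study identification in additive noise models with outcome dependent selection. They work with a continuous cause and smooth densities, and find the Gaussian case exceptional. Theorem 5.1 needs only three values of the cause and no smoothness.

**Tools.** Dispersion families are due to Jørgensen (1997). In an exponential family, the crossing identity is a relative of Tweedie's formula (Efron, 2011). Sign change arguments are classical (Karlin, 1968). The last step of Theorem 5.2 is the minimum distance argument of Pakes and Pollard (1989).

To my knowledge, (i) the minimax exponents, (ii) consistency for effects with no relevance condition in these families, and (iii) identification and $\sqrt n$ estimation from three arms with both noise and selection unspecified are new.

## 3. Assumptions

The observations are $n$ independent copies of $(SY,S,D,X)$, where $S$ indicates that the real outcome $Y$ is recorded. The following two assumptions govern the continuous treatment case.

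**Assumption 1** (Selection on the outcome).

1. $Y=Y^{(D)}$ and $\{Y^{(d)}\}\perp D\mid X$.
2. The dose space $\mathcal D$ is connected, and $D$ has full support given $X$.
3. $\mathbb P(S=1\mid Y,D,X)=\rho(Y,X)$ for an unknown measurable $\rho$.

**Assumption 2** (Unknown dispersion family). On the window $y\in[-2,2]$, the law of $Y$ given $(D,X)=(d,x)$ has density
$$
h(y,x)\exp\{\ell_x(y,\gamma_0(d,x))\},
$$
where $\gamma_0(\cdot,x)$ is continuous with values in $[-1,1]$. Write $\psi_x(y,t)=\partial_t\ell_x(y,t)$. There are constants $\kappa>0$ and $(L_j)_{j\ge0}$ such that, for all $x$, $y\in[-2,2]$ and $t\in[-1,1]$:

1. $\psi_x(t,t)=0$ and $\partial_y\psi_x(y,t)\ge\kappa$.
2. Every partial derivative of $\ell_x$ of order $j$ is bounded by $L_j$.
3. $w:=\rho h$ satisfies $\kappa\le w(y,x)\le1/\kappa$.

The functions $h,\ell,\rho$ are all unknown. Neither $h$ nor $\rho$ needs to be continuous, and outcomes outside the window need never be recorded. Following Jørgensen, I call $\gamma_0$ the *position*. Its meaning depends on the family.

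**Exponential families.** Let the density be proportional to $h(y,x)e^{\eta(d,x)y}$, with $h$ and $\eta$ unspecified. Parametrized by the mean $t$, the score is $(y-t)/\mathrm{Var}_t(Y)$. The position is the conditional mean.

**Additive noise.** Let $Y=\gamma_0(D,X)+U$ with $U\perp D\mid X$. Suppose the log density of $U$ given $X$ has its maximum at zero and is smooth with negative second derivative on $[-3,3]$. The position is the conditional mean up to a term that does not involve the dose.

**Transformation models.** Let $\Lambda(Y)=\Lambda(\gamma_0(D,X))+U$, with $U$ as above and $\Lambda$ unknown and smooth, with $\Lambda'>0$. The position is the conditional quantile at level $\mathbb P(U\le0\mid X)$. This is the median under proportional odds and the $1-1/e$ quantile under proportional hazards.

## 4. Continuous treatment

### 4.1 Causal parameters

Define the dose response curve, the effects, and the effect size by
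$$
\theta_0(d)=\mathbb E\{\gamma_0(d,X)\},\qquad \Delta_0(d,d')=\theta_0(d)-\theta_0(d'),
$$
$$
\delta(x)=\sup_d\gamma_0(d,x)-\inf_d\gamma_0(d,x).
$$
In an exponential family, $\theta_0(d)=\mathbb E\{Y^{(d)}\}$. There and under integrable additive noise, $\Delta_0(d,d')=\mathbb E\{Y^{(d)}-Y^{(d')}\}$.

### 4.2 Identification

**Theorem 4.1** (Identification by crossing). Under Assumptions 1 and 2, for almost every $x$ the observed law determines whether $\delta(x)=0$, and determines $\gamma_0(\cdot,x)$ if $\delta(x)>0$. Hence $\Delta_0$ is identified. If $\delta(X)>0$ almost surely, so is $\theta_0$.

See Appendix B for the proof.

### 4.3 Algorithm

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes off $[-2,2]$. Suppressing $x$, define
$$
G_d(v)=\mathbb E\{Sv(Y)\mid D=d\},\qquad m(d)=\frac{G_d(y\chi)}{G_d(\chi)} .
$$
The complete case regression $m$ is an unknown increasing distortion of the position. The algorithm differentiates the observed density along $m$, then finds the outcome at which the derivative vanishes.

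For a small $\iota>0$, set $b=1/\lceil n^\iota\rceil$, $k=\lceil1/\iota\rceil$ and $q(z)=(1,z,\dots,z^k)^\top$.

**Algorithm 4.1** (Crossing estimator). The inputs are an estimate $\hat m$, doses $d_i$, and linear functionals $\hat G_i$ that estimate $G_{d_i}$.

1. Let $\hat\delta=\sup\hat m-\inf\hat m$ and $\omega=b\hat\delta$. Partition $[\inf\hat m,\sup\hat m]$ into blocks of length $\omega$, and each block into $2k+1$ equal pieces. Each odd numbered piece of a block defines a *group* $\mathcal C=\{i:\hat m(d_i)\text{ lies in that piece}\}$.

2. Given a target dose $d$, take the block containing $\hat m(d)$ and map it increasingly and affinely onto $[0,1]$. Let $z$ and $z_i$ be the images of $\hat m(d)$ and $\hat m(d_i)$. Sums below run over the $k+1$ groups of this block. For $i\in\mathcal C$, set
$$
a_i^0=\frac1{|\mathcal C|},\qquad Q=\sum_ia^0_iq(z_i)q(z_i)^\top,\qquad a_i^1=\frac{a_i^0}{\omega}\,q'(z)^\top Q^{-1}q(z_i).
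$$

3. For each $y_0\in b\mathbb Z\cap[-1,1]$, write $\zeta=(y-y_0)/b$ and compute
$$
\hat B=\sum_ia_i^0\hat G_i\{\chi(\zeta)q(\zeta)q(\zeta)^\top\},\qquad \hat V=\sum_ia_i^1\hat G_i\{\chi(\zeta)q(\zeta)\}.
$$
On the cell $|y-y_0|\le b/2$, set $\hat R(y)=q(\zeta)^\top\hat B^{-1}\hat V$.

4. Return a minimizer $\hat\gamma(d)$ of $|\hat R(y)|$ over all cells and all $y\in[-1,1]$. If a group is empty or a step is undefined, return zero.

### 4.4 Guarantees: Randomized dose

Let $\mathcal P$ be the class of trials without covariates that satisfy Assumptions 1 and 2 with fixed constants and have $\theta_0$ in a Hölder ball of smoothness $s>0$ and radius $L$. The dose has a fixed density on $[0,1]^p$, bounded above and away from zero.

On half of the sample, estimate the numerator and denominator of $m$ by local polynomial regression. On the other half, run Algorithm 4.1 with $d_i=D_i$ and $\hat G_i(v)=S_iv(Y_i)$. Call the result $\hat\theta$, and set
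$$
\hat\Delta(d,d')=\{\hat\theta(d)-\hat\theta(d')\}\,1\{\hat\delta>\delta_n\},\qquad \delta_n=n^{-\frac{s}{4s+p}} .
$$
Neither estimator requires knowledge of $\delta$.

**Theorem 4.2** (Minimax rates).

1. For every $\varepsilon>0$ and all sufficiently small $\iota$, there is $C$ such that, with probability tending to one uniformly over $\mathcal P$,
$$
\|\hat\theta-\theta_0\|_\infty\le Cr_n+n^\varepsilon\min\{1,u_n(\delta)\},
$$
$$
\|\hat\Delta-\Delta_0\|_\infty\le Cr_n+n^\varepsilon\min\{\delta,u_n(\delta)\}.
$$

2. Suppose $\kappa\le1/20$ and all $L_j\ge5$. Let $\mathcal G(\delta)\subset\mathcal P$ contain the trials with homoskedastic Gaussian noise, $\rho\in[1/4,3/4]$ everywhere, and effect size in $[\delta,2\delta]$. There are $c,\bar\delta>0$ such that, for large $n$, all $\delta\in[r_n,\bar\delta]$ and all estimators $\tilde\theta,\tilde\Delta$,
$$
\sup_{\mathcal G(\delta)}\mathbb P\Big[\|\tilde\theta-\theta_0\|_\infty\ge cr_n+c\min\Big\{\frac1{\log n},u_n(\delta)\Big\}\Big]\ge\frac14,
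$$
$$
\sup_{\mathcal G(\delta)}\mathbb P\Big[\|\tilde\Delta-\Delta_0\|_\infty\ge cr_n+c\min\Big\{\frac\delta{\log n},u_n(\delta)\Big\}\Big]\ge\frac14 .
$$

See Appendices C and D for the proof. The theorem has three consequences.

- The threshold for the complete data rate is $n^{-sp/(2s+p)^2}$. If $\delta$ exceeds it by a power of $n$, the curve is estimated at exactly the rate $r_n$. If $\delta\ge r_n$ falls below it by a power of $n$, every estimator of the curve is polynomially slower.
- Since $u_n(\delta_n)=\delta_n$, the minimax rate for effects over all of $\mathcal P$ is $n^{-s/(4s+p)+o(1)}$. For a twice differentiable response to a scalar dose, the exponent is $2/9$ rather than $2/5$.
- Knowing that the noise is Gaussian, with unknown variance, improves none of these exponents.

### 4.5 Guarantees: Covariates

Now let selection, the outcome family, and treatment assignment all depend on $X$.

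**Assumption 3** (RKHS regularity and smoothness). The spaces $\mathcal D$ and $\mathcal X$ are Polish, with bounded continuous kernels. Let $\mathcal H_{\mathcal Y}$ be the RKHS of $e^{-|y-y'|}$, which is the first order Sobolev space. Let $T$ be the uncentered covariance operator of $\phi(D)\otimes\phi(X)$. The operator
$$
E:\mathcal H_{\mathcal Y}\to\mathcal H_{\mathcal D}\otimes\mathcal H_{\mathcal X},\qquad (Ev)(d,x)=G_{d,x}(v),
$$
is well defined and equals $T^{(c_0-1)/2}E'$ for a Hilbert–Schmidt operator $E'$ and some $c_0\in(1,2]$.

This is the type of source condition used by Singh (2021). It requires smoothness in $(d,x)$, but no smoothness of $\rho$ in $y$. With $\lambda=n^{-1/(c_0+1)}$, the generalized kernel ridge regression is
$$
\hat G_{d,x}(v)=\{S\odot v(Y)\}^\top(K_{DD}\odot K_{XX}+n\lambda I)^{-1}(K_{Dd}\odot K_{Xx}).
$$
Theorem 2 of Singh, Sahani and Gretton (2019), applied to the bounded response $S\phi(Y)$, gives
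$$
\sup_{d,x}\ \sup_{\|v\|_{\mathcal H_{\mathcal Y}}\le1}|\hat G_{d,x}(v)-G_{d,x}(v)|=O_p(e_n),\qquad e_n=n^{-\frac12\frac{c_0-1}{c_0+1}}. \tag{4.1}
$$

At each $x$, run Algorithm 4.1 with $\hat m(d)=\hat G_{d,x}(y\chi)/\hat G_{d,x}(\chi)$, one dose per group, and $\hat G_i=\hat G_{d_i,x}$. Set
$$
\hat\theta(d)=\frac1n\sum_i\hat\gamma(d,X_i),
$$
$$
\hat\Delta(d,d')=\frac1n\sum_i\{\hat\gamma(d,X_i)-\hat\gamma(d',X_i)\}\,1\{\hat\delta(X_i)>e_n^{1/2}\}.
$$

**Theorem 4.3** (Uniform consistency). Suppose Assumptions 1–3 hold. For every $\varepsilon>0$ and all sufficiently small $\iota$,
$$
\|\hat\Delta-\Delta_0\|_\infty=O_p(n^\varepsilon e_n^{1/2}).
$$
If also $\mathbb P\{\delta(X)\le u\}\le Cu$ for all $u>0$, then
$$
\|\hat\theta-\theta_0\|_\infty=O_p(n^\varepsilon e_n).
$$

See Appendix C for the proof. The second statement recovers the exponent that Singh (2021) proves under MAR. The first permits treatment to have no effect on an arbitrary part of the population.

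## 5. Discrete treatment

### 5.1 Causal parameters

Consider a trial with arms $j\in\{0,1,2\}$, assigned with known probabilities $\bar\pi_j>0$. This section does not use Assumptions 1–3.

**Assumption 4** (Shifts with outcome dependent selection). The outcome $Y^{(j)}$ has density $f(y-t_j)$, where $t_0=0$, the three shifts are distinct, and $\log f$ is locally integrable. Selection satisfies
$$
\mathbb P(S=1\mid Y=y,D=j)=\alpha_j\rho(y)>0,
$$
with $\rho$ measurable. The analyst maintains one of two cases.

- **(E)** Treatment is excluded from selection: $\alpha_0=\alpha_1=\alpha_2=1$.
- **(H)** The $\alpha_j$ are unknown, and $\log f(y)=o(y^2)$ as $|y|\to\infty$.

The parameters $t_1,t_2$ are the quantile treatment effects. They are also the average effects when means exist. The density $f$ may be asymmetric, multimodal, or discontinuous. Case (H) includes logistic, Laplace, and Student noise.

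### 5.2 Identification

Let $\pi_j(y)=\mathbb P(D=j\mid Y=y,S=1)$. For $\tau=(0,\tau_1,\tau_2)$, with indices modulo three, define the observable function
$$
\Psi_\tau(y)=\sum_{j=0}^2\int_{y-\tau_{j+1}}^{y-\tau_{j+2}}\log\frac{\pi_j(u)}{\bar\pi_j}\,\mathrm du .
$$

**Theorem 5.1** (Identification from three arms). Suppose Assumption 4 holds.

1. In case (E), $t$ is the only nonzero $\tau$ for which $\Psi_\tau$ vanishes identically.
2. In case (H), $t$ is the only nonzero $\tau$ for which $\Psi_\tau$ is constant.
3. With two arms, identification fails in case (E), even among Gaussian densities. With unknown $\alpha_j$ and no tail condition, it fails among Gaussian densities for any finite number of arms.

See Appendix B for the proof. Completeness cannot hold here, because a variable with three values supplies only three linear equations for the function $1/\rho$.

### 5.3 Algorithm

Fix $B>0$ and a compact set $\mathcal T\subset\mathbb R^2\setminus\{0\}$ of candidates $(\tau_1,\tau_2)$. Let $J$ be a compact interval containing $y-\tau_j$ for all $|y|\le B$, all $\tau\in\mathcal T$ and all $j$. On $L^2[-B,B]$, let $\Pi$ be the identity in case (E) and subtraction of the mean in case (H).

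**Algorithm 5.1** (Cyclic estimator).

1. Divide $J$ into $\lceil n^{1/3}\rceil$ equal bins. In each bin, regress $1\{D=j\}$ linearly on $Y$ among selected observations. Truncate the fit below at $1/n$ and call it $\hat\pi_j$.
2. Substitute $\hat\pi_j$ into $\Psi_\tau$ to obtain $\hat\Psi_\tau$.
3. Return $\hat t\in\arg\min_{\tau\in\mathcal T}\|\Pi\hat\Psi_\tau\|_{L^2[-B,B]}$.

### 5.4 Guarantees

**Theorem 5.2** (Consistency and Gaussian approximation). Suppose Assumption 4 holds, $\log f$ is twice continuously differentiable, $\rho$ is bounded away from zero on compact sets, and $(t_1,t_2)$ is interior to $\mathcal T$. There is $B_0$, depending on $(f,t,\mathcal T)$, such that for every fixed $B\ge B_0$,
$$
\sqrt n\,(\hat t_1-t_1,\ \hat t_2-t_2)\overset{d}{\to}\mathcal N(0,\Sigma),
$$
where $\Sigma$ is nonsingular.

See Appendix E for the proof and the influence function. Subsampling therefore gives asymptotically valid confidence intervals at each such law (Politis and Romano, 1994).

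## 6. Conclusion

When the outcome drives selection, variation in treatment can replace an auxiliary instrument within broad semiparametric outcome families. For a randomized continuous dose, the statistical cost depends on the size of the effect, and Theorem 4.2 gives its exponent. For shift effects, a third arm restores identification and $\sqrt n$ estimation.

I do not remove the factor $n^\varepsilon$, prove optimality of the rates with covariates, or claim efficiency of the cyclic estimator.

## Appendix A. Counterfactual distributions

In the setting of Section 4, the distribution is much harder to estimate than its mean. Throughout the appendices, $\varphi_\sigma$ is the centered Gaussian density with variance $\sigma$.

**Proposition A.1.** For each large $n$ there are two randomized trials with exponential family outcomes and $\rho\in[1/6,1/2]$ with the following properties.

- They satisfy Assumptions 1 and 2 with constants free of $n$, and their dose responses converge to the same smooth nonconstant curve.
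- Their samples are within total variation $O(1/n)$.
- At each dose, their outcome distribution functions differ by at least $c/\sqrt{\log n}$ in sup norm.
- Their selection probabilities differ by at least $c$ in $L^2[-1,1]$.

*Proof.* Fix a smooth nonconstant $\vartheta:[0,1]^p\to[-1/2,1/2]$. The first trial has density $\varphi_1(y-\vartheta(d))$ and $\rho=1/4$. With $\nu=2\sqrt{\log n}$, the second has density and selection probability
$$
\frac{\varphi_1(y-\vartheta(d))(1+\frac12\sin\nu y)}{Z(\vartheta(d))},\qquad \rho(y)=\frac{1}{4(1+\frac12\sin\nu y)},
$$
where $Z(v)=1+\frac12n^{-2}\sin\nu v$.

Its mean map $v\mapsto v+Z'(v)/Z(v)$ converges to the identity with every derivative, which gives the first claim. The observed sub-densities have ratio $1+O(n^{-2})$, which gives the second. The probabilities of $[0,1/\nu]$ differ by at least $c/\nu$, which gives the third. The fourth follows from the formula for $\rho$. ∎

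## Appendix B. Identification

### B.1 Continuous treatment

*Proof of Theorem 4.1.* Fix $x$. By continuity and full support, the observed law determines $g(y\mid d)=w(y)e^{\ell(y,\gamma_0(d))}$ on the window for every $d$. If two doses have positions $t<t'$, their log ratio is
$$
y\mapsto\int_t^{t'}\psi(y,u)\,\mathrm du .
$$
This function is strictly increasing, negative at $t$, and positive at $t'$. Its unique zero therefore lies in $(t,t')$. Its sup norm is at most $L_1(t'-t)$, and evaluation at $y=2$ shows that it is at least $\kappa(t'-t)$.

Thus $\delta(x)=0$ exactly when $g$ does not depend on $d$. Otherwise the range of $\gamma_0(\cdot,x)$ is a nondegenerate interval. For any $d$, there are then doses whose log ratios against $d$ are nonzero and tend to zero uniformly. Along any such sequence, the zeros converge to $\gamma_0(d,x)$. ∎

### B.2 Discrete treatment

**Lemma B.1.** Let $f$ be a density with locally integrable logarithm. Let $K$ be bounded, compactly supported, and not almost everywhere zero, with at most one sign change. Then $K*\log f$ is not constant. If $\log f(y)=o(y^2)$, it is not affine.

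*Proof.* For any bounded, compactly supported probability density $\bar K$, Jensen's inequality gives $\exp(\bar K*\log f)\le\bar K*f$. The right side vanishes at infinity, so
$$
(\bar K*\log f)(y)\to-\infty\quad\text{as }y\to\pm\infty. \tag{B.1}
$$
This proves both claims when $K$ has one sign.

Otherwise, after changing the overall sign, $K\ge0$ to the left of some $u_0$ and $K\le0$ to the right, with both parts nonzero. The integral $\int K(u)e^{-z(u-u_0)}\mathrm du$ tends to $\pm\infty$ as $z\to\pm\infty$, so it vanishes at some real $z$. Define
$$
K_0(u)=e^{zu}\int_{-\infty}^uK(v)e^{-zv}\,\mathrm dv .
$$
This function is nonnegative, nonzero, Lipschitz and compactly supported, and $K_0'-zK_0=K$. Hence $U=K_0*\log f$ satisfies
$$
U'-zU=K*\log f .
$$
By (B.1), $U$ tends to $-\infty$ in both directions.

If the right side is constant, $U$ is monotone, a contradiction. If it is affine, $U$ is either quadratic or an affine function plus a multiple of $e^{zy}$. The tail condition gives $U=o(y^2)$, so $U$ is affine, again a contradiction. ∎

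*Proof of Theorem 5.1.* The three oriented integrals of a common function sum to zero. I may therefore replace $\log\{\pi_j(u)/\bar\pi_j\}$ in $\Psi_\tau$ by $\log f(u-t_j)+\log\alpha_j$. Put
$$
P_j=t_j+\tau_{j+2},\qquad N_j=t_j+\tau_{j+1},\qquad H(u)=\#\{j:P_j\le u\}-\#\{j:N_j\le u\}.
$$
Then
$$
\Psi_\tau=H*\log f+\sum_j(\tau_{j+1}-\tau_{j+2})\log\alpha_j. \tag{B.2}
$$
At $\tau=t$, both $(P_j)$ and $(N_j)$ list the three pairwise sums of the shifts. So $H=0$, and $t$ has the stated property.

For the converse, I first show that $H$ has at most two sign changes. Sort both lists. If $H(u)>0$, then $P_{(i)}\le u<N_{(i)}$ for some $i$. If $H(u')<0$ at some $u'>u$, then $N_{(i')}\le u'<P_{(i')}$ for some $i'$, and necessarily $i'>i$. The same holds with the signs reversed. Each sign change thus increases an index in $\{1,2,3\}$.

Since $\sum P_j=\sum N_j$, the function $K(u)=\int_{-\infty}^uH$ has compact support. It has at most one sign change, since two would force three sign changes of $H$. Moreover $H*\log f=(K*\log f)'$. If $\tau$ has the property in part 1 or part 2, Lemma B.1 therefore gives $K=0$. So the lists $(P_j)$ and $(N_j)$ coincide up to order.

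Equality of their sums of squares gives $\sum_jt_j(\tau_{j+2}-\tau_{j+1})=0$. Since $t_0=\tau_0=0$, this means $\tau=\lambda t$ for some $\lambda$. Equality of their sums of cubes then gives
$$
3\lambda(1-\lambda)\sum_jt_j^2(t_{j+2}-t_{j+1})=0 .
$$
Up to sign, the sum is the Vandermonde determinant of three distinct numbers. Hence $\lambda\in\{0,1\}$, proving parts 1 and 2.

For part 3, use the identity
$$
\frac{\varphi_1(y)}{\varphi_{1+\xi}(y-\mu)}\,\varphi_{1+\xi}\{y-\mu-(1+\xi)t\}=\varphi_1(y-t)\,e^{-\mu t-\xi t^2/2}. \tag{B.3}
$$
Start with $f=\varphi_1$, $\rho=1/2$ and $\alpha_j=1$. Compare it with noise density $\varphi_{1+\xi}(\cdot-\mu)$, shifts $(1+\xi)t_j$, and selection function $\varphi_1(y)/\{2\varphi_{1+\xi}(y-\mu)\}$.

With two arms, take $\mu=-\xi t_1/2$. With unknown $\alpha_j$, take $\mu=0$ and $\alpha_j=e^{\xi t_j^2/2}$. In both cases the observed laws agree by (B.3). The new selection function has supremum $\frac12\sqrt{1+\xi}\,e^{\mu^2/(2\xi)}$, so the selection probabilities are below one for small $\xi>0$. ∎

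## Appendix C. Nonparametric consistency proofs

Constants $c,C$ may depend on $k$ and on the constants in the assumptions. They do not depend on $n$, $x$ or $\delta$. Take $n$ large enough that $b\le1/4$.

### C.1 Lemmas

Fix $x$ and suppress it.

**Lemma C.1** (The index). We have $m(d)=M(\gamma_0(d))$, where $c\le M'\le C$ on $[-1,1]$. Each derivative of $M$ and of $M^{-1}$ is bounded. Also $G_d(\chi)\ge c$.

*Proof.* Let $M(t)$ be the mean of the density proportional to $\chi(y)w(y)e^{\ell(y,t)}$. Its normalizing constant is bounded above and below, so differentiation under the integral bounds the derivatives of $M$. Under this density,
$$
M'(t)=\mathrm{Cov}\{Y,\psi(Y,t)\}\ge\kappa\,\mathrm{Var}(Y)\ge c.
$$
The first inequality uses $\partial_y\psi\ge\kappa$. The second holds because the density is bounded below on $[-1,1]$. The bounds for $M^{-1}$ follow. ∎

Define the noise level of Algorithm 4.1 by
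$$
\eta=\max\Big|\frac1{|\mathcal C|}\sum_{i\in\mathcal C}z_i^j\,(\hat G_i-G_{d_i})\{\chi(\zeta)\zeta^l\}\Big|,
$$
where the maximum is over all groups, all grid points $y_0$, $0\le j\le k$ and $0\le l\le2k$.

**Lemma C.2** (Stability of the crossing point). There are $c,C>0$ such that, if all groups are nonempty, $\|\hat m-m\|_\infty\le r\le c\omega$, and $\eta\le cb$, then
$$
\|\hat\gamma-\gamma_0\|_\infty\le C\Big(r+b^k+\frac{\eta}{b\omega}\Big).
$$

The first stage error enters as $r$, although the algorithm differentiates at scale $\omega$. The term of order $r/\omega$ only rescales the derivative, so it does not move the zero.

*Proof.* Since $\hat\delta\le4+2r$, we have $\omega\le Cb$.

*Step 1: the weights.* Choose one point from each of the $k+1$ groups in a block. Their rescaled values are separated by at least $1/(2k+1)$, so their Vandermonde matrix has a bounded inverse. Averaging over the choices gives $Q\succeq cI$. Consequently
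$$
\sum_i|a_i^1|\le C/\omega,\qquad \sum_ia_i^1\{\hat m(d_i)-\hat m(d)\}^j=1\{j=1\}\quad(0\le j\le k).
$$
Let $\sigma_j=\sum_ia_i^1\{m(d_i)-m(d)\}^j$. Then $\sigma_0=0$, and for $1\le j\le k$,
$$
\sigma_j=1\{j=1\}+O(r\omega^{j-2}).
$$
In particular, $\sigma_1\in[1/2,2]$ and $\sigma_j=O(r)$ for $j\ge2$.

*Step 2: the estimated derivative.* Put $t=\gamma_0(d)$ and
$$
\Xi_0(y)=\sum_ia_i^0e^{\ell(y,\gamma_0(d_i))},\qquad \Xi_1(y)=\sum_ia_i^1e^{\ell(y,\gamma_0(d_i))}.
$$
Expand $u\mapsto e^{\ell(y,M^{-1}(u))}$ to order $k$ at $m(d)$. By Step 1, uniformly on the window,
$$
\Xi_1(y)=\Xi_0(y)R(y)+O(r+\omega^k),\qquad R(y):=\frac{\sigma_1e^{\ell(y,t)}\psi(y,t)}{M'(t)\,\Xi_0(y)} .
$$
The function $\Xi_0$ is bounded below and has bounded derivatives. Hence $R$ has bounded derivatives, and
$$
R(t)=0,\qquad |R(y)|\ge c|y-t|. \tag{C.1}
$$

*Step 3: the regression on the outcome.* At a grid point $y_0$, let
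$$
B=\int\chi(\zeta)q(\zeta)q(\zeta)^\top w\,\Xi_0\,\mathrm dy,\qquad V=\int\chi(\zeta)q(\zeta)\,w\,\Xi_1\,\mathrm dy .
$$
The lower bound on $w$ gives $B\succeq cbI$.

Taylor's theorem gives a bounded vector $\beta$ with $R(y)=q(\zeta)^\top\beta+O(b^{k+1})$ for $|\zeta|\le2$. By Step 2 and the upper bound on $w$,
$$
V=B\beta+O\{b(r+b^k)\}.
$$
By the definition of $\eta$, we have $\hat B-B=O(\eta)$ and $\hat V-V=O(\eta/\omega)$. Thus $\hat B$ has an inverse of norm $O(1/b)$, and on every cell
$$
|\hat R-R|\le A:=C\{r+b^k+\eta/(b\omega)\}.
$$

*Step 4: the zero.* By (C.1) and the definition of $\hat\gamma$,
$$
c|\hat\gamma(d)-t|\le|\hat R(\hat\gamma(d))|+A\le|\hat R(t)|+A\le2A .
$$
All bounds are uniform in $d$. ∎

### C.2 Main results

*Proof of Theorem 4.2, part 1.* The numerator and denominator of $m$ are regressions of bounded variables. They are smooth functions of $\theta_0$, so they lie in a fixed Hölder ball of order $s$.

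For such regressions, with a design density bounded above and below on the cube, local polynomials attain sup norm error $Cr_n$ with probability tending to one, uniformly over the ball (see Stone, 1982; Tsybakov, 2009). Since the denominator is bounded below, I may work on the event $\|\hat m-m\|_\infty\le Cr_n$.

*Case 1: $\delta<r_nb^{-2}$.* Here $u_n(\delta)\ge(\log n)^{-1/2}b^{2+p/s}$. For small $\iota$, the claimed bound for $\hat\theta$ exceeds two, so it holds trivially.

*Case 2: $\delta\ge r_nb^{-2}$.* Lemma C.1 gives $\hat\delta\asymp\delta$, so $\omega\asymp b\delta$ and $r_n/\omega\to0$.

Let $s_1=\min(s,1)$. I claim that
$$
|\theta_0(d)-\theta_0(d')|\le C\delta\big(|d-d'|/\delta^{1/s}\big)^{s_1}. \tag{C.2}
$$
For $s\le1$ this is the Hölder condition. For $s>1$, take a subcube of side $(\delta/2)^{1/s}$ containing $d$. The Taylor polynomial at $d$ approximates $\theta_0$ there within $C\delta$, so its oscillation is at most $C\delta$. Equivalence of norms on polynomials gives $|\nabla\theta_0(d)|\le C\delta^{1-1/s}$, which proves (C.2).

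Every piece is much longer than $r_n$. Its midpoint therefore lies in the range of $m$, and equals $m(d^*)$ for some $d^*$. By (C.2), $\hat m$ maps all doses within $c\delta^{1/s}b^{1/s_1}$ of $d^*$ into that piece. Given the first half of the sample, each group thus has expected size at least
$$
N=cn\delta^{p/s}b^{p/s_1}.
$$
Since $n\delta^{p/s}\ge n^{2s/(2s+p)}$, we have $N\ge b^{-4}$ for small $\iota$ and large $n$. By Chernoff's inequality, all $O(1/b)$ groups have at least $N/2$ members with probability tending to one.

Condition also on the doses. The quantity $\eta$ is a maximum of $O(b^{-2})$ averages of bounded, independent, centered variables. Hoeffding's inequality gives $\eta\le C\sqrt{\log n/N}=o(b)$ with probability tending to one. Since $b^k\le1/n$, Lemma C.2 yields
$$
\|\hat\theta-\theta_0\|_\infty\le Cr_n+C\sqrt{\log n}\;b^{-2-p/(2s_1)}\,u_n(\delta).
$$
Take $\iota$ small and use $\|\hat\theta-\theta_0\|_\infty\le2$ to obtain the first bound.

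*Effects.* Note that $u_n(\delta)/\delta=(\delta_n/\delta)^{2+p/(2s)}$ and $r_n=o(\delta_n)$.

If $\hat\delta\le\delta_n$, then $\delta\le C\delta_n$, and the error is $\delta\le C\min\{\delta,u_n(\delta)\}$. Otherwise $\delta\ge c\delta_n$, so $u_n(\delta)\le C\min\{\delta,u_n(\delta)\}$. The first bound, applied with $\varepsilon/2$, completes the proof. ∎

*Proof of Theorem 4.3.* Work on the event that the left side of (4.1) is at most $e=e_n\log n$. At every $x$, the function $\hat m(\cdot,x)$ is continuous and within $Ce$ of $m(\cdot,x)$. Since $\mathcal D$ is connected, a dose can be chosen for each group.

The test functions defining $\eta$ have Sobolev norm $O(b^{-1/2})$, so $\eta\le Ceb^{-1/2}$. This is $o(b)$ for small $\iota$.

If $\delta(x)\ge eb^{-2}$, Lemma C.2 applies with $\omega\asymp b\delta(x)$. Otherwise I use the trivial bound of two. In both cases,
$$
\sup_d|\hat\gamma(d,x)-\gamma_0(d,x)|\le\min\{2,A/\delta(x)\},\qquad A=Ceb^{-5/2}. \tag{C.3}
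$$

If $\hat\delta(x)\le e_n^{1/2}$, every true contrast at $x$ is $O(e_n^{1/2})$. Otherwise $\delta(x)\ge ce_n^{1/2}$, and (C.3) bounds the contrast error by $CAe_n^{-1/2}$. Under the additional condition on $\delta(X)$, the expectation of the right side of (C.3) is $O\{A\log(1/A)\}$. Markov's inequality and a small $\iota$ give both rates, with $n^{-1}\sum_i\gamma_0(d,X_i)$ in place of $\theta_0(d)$.

It remains to compare this average with its mean. By Lemma C.1, increments of $\gamma_0(d,x)$ in $d$ are bounded by a constant times the increments of the vector $(G_{d,x}(y\chi),G_{d,x}(\chi))$. By Assumption 3, its coordinates lie in a fixed ball of $\mathcal H_{\mathcal X}$ as $d$ varies. Such a ball has Rademacher complexity $O(n^{-1/2})$.

The vector contraction inequality (Maurer, 2016) bounds the Rademacher complexity of $\{\gamma_0(d,\cdot)\}$ by a constant times the sum of the two coordinate complexities. Symmetrization then gives a uniform error of $O_p(n^{-1/2})$. ∎

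## Appendix D. Minimax lower bounds

*Proof of Theorem 4.2, part 2.* Let $\theta$ be a nonnegative smooth bump of height $\delta$ and radius $C_1\delta^{1/s}$. Choose $C_1$ so that its Hölder norm is at most $L/4$. Choose $\bar\delta\le1/4$ so that its support fits in half of the cube. Let $P_0$ be the trial with
$$
Y\mid D=d\sim\mathcal N(\theta(d),1),\qquad \rho=1/2 .
$$

For $0\le\mu,\xi\le c/\log n$, let $P_1$ be the trial with
$$
Y\mid D=d\sim\mathcal N\{\mu+(1+\xi)\theta(d),\,1+\xi\}.
$$
Its selection function is $\varphi_1(y)/\{2\varphi_{1+\xi}(y-\mu)\}$, clipped to $[1/4,3/4]$. Both trials belong to $\mathcal G(\delta)$ for large $n$, using $\ell(y,t)=-(y-t)^2/(2\sigma)$ for variance $\sigma$.

For small $c$, clipping is inactive on $|y|\le3\sqrt{\log n}$. The complement has probability $o(1/n)$ in both trials, uniformly in $d$.

By (B.3), the observed law under $P_1$ is therefore within total variation $o(1/n)$ of a law $\bar P$ that differs from $P_0$ only in
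$$
\bar P(S=1\mid D=d)=\tfrac12\exp\{-\mu\theta(d)-\xi\theta(d)^2/2\}.
$$
The Kullback–Leibler divergence between the samples satisfies
$$
\mathrm{KL}(\bar P^{\,n},P_0^n)\le Cn\delta^{p/s}(\mu\delta+\xi\delta^2)^2=C\Big\{\frac{\mu+\xi\delta}{u_n(\delta)}\Big\}^2 .
$$

I make two choices of $(\mu,\xi)$.

- For the curve, take $\xi=0$ and $\mu=c\min\{1/\log n,u_n(\delta)\}$. The two curves are $\mu$ apart.
- For the effects, take $\mu=0$ and $\xi\delta=c\min\{\delta/\log n,u_n(\delta)\}$. The two effect functions are $\xi\delta$ apart.

For small $c$, Pinsker's inequality makes the total variation between the samples less than $1/2$. Any estimator then errs by half the separation with probability at least $1/4$ under one of the two trials.

For the term $r_n$, keep $\rho=1/2$ and add to $\theta$ one of $\asymp r_n^{-p/s}$ disjoint nonnegative bumps in the other half of the cube. Give them height $cr_n$ and radius $r_n^{1/s}$. These trials lie in $\mathcal G(\delta)$ and are $cr_n$ apart in both losses. Their pairwise sample divergences are at most $Cc^2nr_n^{2+p/s}=Cc^2\log n$. Fano's inequality gives the lower bound of order $r_n$.

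Taking the larger of the two lower bounds and adjusting $c$ gives their sum. ∎

## Appendix E. Semiparametric inference proofs

### E.1 Lemmas

Let $\bar g(y)=\rho(y)\sum_j\bar\pi_j\alpha_jf(y-t_j)$. Under the conditions of Theorem 5.2, it is bounded above and below on $J$. Each $\pi_j$ is positive and twice continuously differentiable, because $\rho$ cancels from it.

**Lemma E.1** (First stage). On $J$, $\|\hat\pi_j-\pi_j\|_\infty=O_p(n^{-1/3}\sqrt{\log n})$. For each bounded $v$ supported in $J$,
$$
\int v\log\frac{\hat\pi_j}{\pi_j}=\frac1n\sum_i\frac{S_iv(Y_i)}{\pi_j(Y_i)\bar g(Y_i)}\big[1\{D_i=j\}-\pi_j(Y_i)\big]+o_p(n^{-1/2}).
$$
Moreover, $\|\hat\Psi_t-\Psi_t\|_{L^2[-B,B]}=O_p(n^{-1/2})$.

*Proof.* Rescale each bin to $[0,1]$. Its expected Gram matrix has eigenvalues of order $n^{2/3}$. By Bernstein's inequality and a union bound, all empirical Gram matrices are within relative error $o_p(1)$ of their expectations.

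Given $(S_i,S_iY_i)_{i\le n}$, the residuals $1\{D_i=j\}-\pi_j(Y_i)$ of selected units are independent, bounded and centered. Piecewise linear functions approximate $\pi_j$ within $O(n^{-2/3})$. Hoeffding's inequality now gives the sup norm bound. In particular, truncation is inactive with probability tending to one.

Let $\hat A$ be the piecewise linear function on $J$ that satisfies
$$
\frac1n\sum_iS_i\hat A(Y_i)u(Y_i)=\int\frac{v\,u}{\pi_j}
$$
for every piecewise linear $u$ on $J$. The Gram bounds give $\|\hat A\|_\infty\le C\|v\|_\infty$ with probability tending to one. Linearizing the logarithm and using the normal equations,
$$
\int v\log\frac{\hat\pi_j}{\pi_j}=\frac1n\sum_iS_i\hat A(Y_i)\big[1\{D_i=j\}-\pi_j(Y_i)\big]+O_p(n^{-2/3}\log n)\,\|v\|_\infty ,
$$
with a remainder that is uniform in $v$.

The leading term has conditional variance at most $C\|v\|_\infty^2/n$. Apply this to the interval indicators in $\Psi_t(y)$ and integrate over $y$ to obtain the last claim.

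For fixed $v$, the Gram bounds also show that $\hat A$ is uniformly within $o_p(1)$ of the $L^2(\bar g)$ projection of $A=v/(\pi_j\bar g)$ onto the piecewise linear functions. These projections converge to $A$ in $L^2(\bar g)$. Hence $n^{-1}\sum_iS_i(\hat A-A)^2(Y_i)=o_p(1)$, and the conditional variance bound allows me to replace $\hat A$ by $A$. ∎

**Lemma E.2** (A finite window suffices). For all sufficiently large $B$, the map $\tau\mapsto\Pi\Psi_\tau$ has $t$ as its only zero in $\mathcal T$, and its derivative at $t$ is injective.

*Proof.* Let $\bar t=t_0+t_1+t_2$. Differentiate (B.2) at $t$ in a direction $\dot\tau=(0,\dot\tau_1,\dot\tau_2)\ne0$. Up to a constant that is zero in case (E), the derivative is
$$
\sum_j(\dot\tau_{j-1}-\dot\tau_{j+1})\log f(y-\bar t+t_j).
$$
The three coefficients sum to zero and are not all zero. This function therefore equals $(K*\log f)'$ for a nonzero, compactly supported $K$ with two steps. By Lemma B.1, it is nonzero in case (E) and nonconstant in case (H).

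The null spaces of the derivative on $[-B,B]$ thus decrease to $\{0\}$ as $B$ grows. Being subspaces of $\mathbb R^2$, they are trivial from some $B_1$ on. It follows that $t$ is the only zero in some open neighborhood $\mathcal U$, for $B_1$ and hence for every larger $B$.

The sets of zeros in $\mathcal T\setminus\mathcal U$ are compact and decrease with $B$. Their intersection is empty by Theorem 5.1, so they are eventually empty. ∎

### E.2 Main result

*Proof of Theorem 5.2.* Let $\Gamma:\mathbb R^2\to L^2[-B,B]$ be the derivative in Lemma E.2. By the sup norm bound in Lemma E.1, $\hat\Psi_\tau-\Psi_\tau$ is uniformly $o_p(1)$ and is Lipschitz in $\tau$ with constant $o_p(1)$. Lemma E.2 then gives $\hat t\overset p\to t$. Uniformly in shrinking neighborhoods of $t$,
$$
\Pi\hat\Psi_\tau=\Pi\hat\Psi_t+\Gamma(\tau-t)+o_p(|\tau-t|). \tag{E.1}
$$

We have $\|\Pi\hat\Psi_{\hat t}\|\le\|\Pi\hat\Psi_t\|=O_p(n^{-1/2})$. Since $\Gamma$ is injective, (E.1) gives $\hat t-t=O_p(n^{-1/2})$.

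Let $t^*=t-(\Gamma^*\Gamma)^{-1}\Gamma^*\Pi\hat\Psi_t$ minimize the norm of the linear part of (E.1). It lies in $\mathcal T$ with probability tending to one. Comparing the criterion at $\hat t$ and $t^*$ and using Pythagoras' theorem gives $\|\Gamma(\hat t-t^*)\|^2=o_p(n^{-1})$.

For $a\in\mathbb R^2\setminus\{0\}$, put $F=-\Gamma(\Gamma^*\Gamma)^{-1}a$, extended by zero off $[-B,B]$. Then
$$
a^\top(\hat t-t)=\int F\,(\hat\Psi_t-\Psi_t)+o_p(n^{-1/2})=\sum_j\int v_j\log\frac{\hat\pi_j}{\pi_j}+o_p(n^{-1/2}),
$$
where $v_j(u)=\int_{u+t_{j+2}}^{u+t_{j+1}}F(y)\,\mathrm dy$. These functions are bounded, supported in $J$, and sum to zero. By Lemma E.1, $a^\top\hat t$ is asymptotically linear, with influence function and variance
$$
\frac{S\,v_D(Y)}{\pi_D(Y)\bar g(Y)},\qquad a^\top\Sigma a=\sum_j\int\frac{v_j^2}{\pi_j\bar g}.
$$

Each $v_j$ is a convolution of two nonzero compactly supported functions. Their Fourier transforms are nonzero entire functions, so $v_j\ne0$ and the variance is positive. The central limit theorem and the Cramér–Wold device complete the proof. ∎

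## References

Bonvini, M. and Kennedy, E. H. (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.

Breunig, C., Mammen, E. and Simoni, A. (2018). Nonparametric estimation in case of endogenous selection. *Journal of Econometrics* 202.

Chan, K. C. G. (2013). Nuisance parameter elimination for proportional likelihood ratio models with nonignorable missingness and random truncation. *Biometrika* 100.

Das, M., Newey, W. K. and Vella, F. (2003). Nonparametric estimation of sample selection models. *Review of Economic Studies* 70.

d'Haultfoeuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics* 154.

Efron, B. (2011). Tweedie's formula and selection bias. *JASA* 106.

Heckman, J. J. (1979). Sample selection bias as a specification error. *Econometrica* 47.

Jørgensen, B. (1997). *The Theory of Dispersion Models*. Chapman & Hall.

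Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Kennedy, E. H., Ma, Z., McHugh, M. D. and Small, D. S. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. *JRSS B* 79.

Kim, S.-J. and Wang, K. (2026). Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410.

Li, W., Miao, W. and Tchetgen Tchetgen, E. (2023). Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. *JRSS B* 85.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *Algorithmic Learning Theory*.

Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. *JASA* 111.

Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. *Econometrica* 57.

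Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Annals of Statistics* 22.

Prentice, R. L. and Pyke, R. (1979). Logistic disease incidence models and case-control studies. *Biometrika* 66.

Singh, R. (2021). Generalized kernel ridge regression for causal inference with missing-at-random sample selection. arXiv:2111.05277.

Singh, R., Sahani, M. and Gretton, A. (2019). Kernel instrumental variable regression. *NeurIPS*.

Singh, R., Xu, L. and Gretton, A. (2024). Kernel methods for causal functions: dose, heterogeneous and incremental response curves. *Biometrika* 111.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10.

Tang, G., Little, R. J. A. and Raghunathan, T. E. (2003). Analysis of multivariate missing data with nonignorable nonresponse. *Biometrika* 90.

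Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zhang, K., Zhang, J., Huang, B., Schölkopf, B. and Glymour, C. (2016). On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. *UAI*.

Zhao, J. and Ma, Y. (2022). A versatile estimation procedure without estimating the nonignorable missingness mechanism. *JASA* 117.

Zhao, J. and Shao, J. (2015). Semiparametric pseudo-likelihoods in generalized linear models with nonignorable missing data. *JASA* 110.
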